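# AVERAGED SECANT NEWTON: SHORT PROOFS OF TRANSFER AND QUANTILE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polyak-Ruppert averaging has the same Gaussian limit under a learned Newton matrix as under a fixed one, provided that the matrix changes slowly enough. Anonymous (2026) establishes this as a transfer theorem and applies it to quantile regression with curvature estimated by score secants. This paper gives shorter proofs of both results at full strength. The changing matrix in the transfer theorem is handled by one exchange of summation and one Cauchy-Schwarz estimate, with no boundary terms. For quantile regression with shared endpoints, the limit law needs only a bounded conditional first moment of the secant. Secant bias, secant variance and the stabilization threshold drop out of its proof, and so does the restriction on the radius exponent and batch size. A telescoping inequality then gives consistency of the learned curvature, and hence of the sandwich estimator, on a larger tuning region.

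## 1 INTRODUCTION

Online inference from averaged stochastic approximation rests on one fact: the scores evaluated along the first $n$ iterates sum to $o_p(\sqrt n)$. Linearizing these scores then gives the sandwich limit of Ruppert (1988) and Polyak & Juditsky (1992).

A stochastic Newton method complicates this step because the matrix multiplying the score is random and changes at every iteration. Anonymous (2026), called the source paper below, learns that matrix from finite differences of possibly discontinuous scores. Its main result is that this learning leaves the first-order limit unchanged. The result has a general form, the transfer theorem (Theorem 3.2), and a concrete form for quantile regression (Theorem 3.5). The source paper passes from the first to the second by bounding the bias and variance of the secant, deducing $L^2$ bounds on the matrix increments, and comparing their exponent with a stabilization threshold.

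This paper proves both forms without using any lemma of the source paper. The contributions are the following.

1. **Transfer from a single sum.** The score sum is written as one sum of matrix increments times differences of iterates. Every term obeys the same bound, so the initial and terminal boundary estimates disappear.
2. **The quantile limit without a threshold.** A shared-endpoint secant of radius $\delta$ has size of order $\delta^{-1}$ with probability of order $\delta$. Its variance may diverge, but its first moment stays bounded. Conditioning on the current iterate shows that the first moment suffices. The proof is shorter and the conclusion is stronger.
3. **Curvature consistency by telescoping.** After multiplication by $t^2$, the mean squared curvature error grows by at most $o(t)$ per step. No comparison lemma for recursive inequalities is needed.

### 1.1 Related work

**Averaging with a changing matrix.** Summation by parts of the score sum is standard; see, for example, Moulines & Bach (2011). An & Huo (2026) isolate a changing preconditioner in a remainder made of two boundary terms and an increment sum, and identify the threshold $(1+\alpha)/2$. The source paper follows their decomposition, and its proof is the shortest earlier proof of Theorem 3.2 known to me. The algorithm, the assumptions, the linearization of the score and the crossing-probability argument used below come from the source paper.

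**Stochastic Newton methods.** Boyer & Godichon-Baggioni (2023, Theorem 4.4 of the arXiv version) already use a conditional first moment bound on Hessian updates. They combine it with a weighted second moment condition and almost sure consistency of the Hessian estimate. Godichon-Baggioni & Werge (2025, Theorem 4 of the arXiv version) use a pathwise bound on the weighted variation of the inverse preconditioner, which is also assumed to converge. Both papers treat differentiable sample losses. They are the closest precedents for the second contribution, which needs neither a second moment of the updates nor convergence of the matrix.

**Online convex optimization.** The identity in Lemma A.1 is not new. For positive semidefinite increments it is the first-order condition of follow-the-proximally-regularized-leader (McMahan & Streeter, 2010), whose equivalence with adaptive gradient descent is shown by McMahan (2010). Weighting a projected recursion by a polynomial in $t$ so that it telescopes is the device of Lacoste-Julien et al. (2012).

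**Organization.** Section 2 recalls the recursion, Section 3 states the results under the numbers they carry in the source paper, and Section 4 concludes. Appendix A contains all proofs.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. The dimension $d$ is fixed, so assumptions stated in operator norm are equivalent to those below. Write $\operatorname{sym}(K)=(K+K^{\mathsf T})/2$ and $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$. The deterministic constant $C$ may vary from line to line.

## 2 METHODOLOGY

Let $g(\theta_\star)=0$ and $g(\theta_\star+e)=Ae+\rho(e)$, with $A$ nonsingular. The primary score is an $\mathcal F_t$-measurable random function
$$\widehat G_t(\theta)=g(\theta)+b_t(\theta)+\zeta_t(\theta).$$
Here $g+b_t$ is its conditional mean, so $\mathbb E_{t-1}\zeta_t(\theta)=0$ at an $\mathcal F_{t-1}$-measurable argument. Given predictable invertible matrices $P_t$ and stepsizes $\eta_t=\eta_0t^{-\alpha}$ with $1/2<\alpha<1$, set
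$$\theta_t=\theta_{t-1}-\eta_tP_tG_t,\qquad G_t=\widehat G_t(\theta_{t-1}),\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_{t-1}.\tag{1}$$
Abbreviate $e_t=\theta_t-\theta_\star$, $\zeta_t^\star=\zeta_t(\theta_\star)$ and $G_t^\star=\widehat G_t(\theta_\star)=\zeta_t^\star+b_t(\theta_\star)$.

The secant method builds $P_t$ from an auxiliary score $\Psi(\theta;W)$ with mean $g(\theta)$. It draws a uniformly bounded direction $V_t$ with $\mathbb E(V_tV_t^{\mathsf T})=I_d$. For a deterministic radius $\delta_t>0$ and batch size $R_t\ge1$, it puts $\theta_t^\pm=\theta_{t-1}\pm\delta_tV_t$ and
$$K_{tj}=\frac{\operatorname{sym}[\{\Psi(\theta_t^+;W_{tj}^+)-\Psi(\theta_t^-;W_{tj}^-)\}V_t^{\mathsf T}]}{2\delta_t},\qquad \widehat H_t=\frac1{R_t}\sum_{j=1}^{R_t}K_{tj}.\tag{2}$$
The pairs $(W_{tj}^+,W_{tj}^-)$ are iid. The endpoints are *shared* if $W_{tj}^+=W_{tj}^-$, and *independent* if these are independent copies of $W$.

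Fix $0<\ell<u$, and let $\mathcal S$ be the compact convex set of symmetric matrices with spectrum in $[\ell,u]$. The Frobenius projection $\Pi$ onto $\mathcal S$ clips eigenvalues and is nonexpansive. Starting from $B_0\in\mathcal S$, set
$$B_t=\Pi\{(1-t^{-1})B_{t-1}+t^{-1}\widehat H_t\},\qquad P_t=B_{t-1}^{-1}.\tag{3}$$
Since $\Pi(B_{t-1})=B_{t-1}$,
$$\|B_t-B_{t-1}\|\le t^{-1}\|\widehat H_t-B_{t-1}\|\le Ct^{-1}(1+\|\widehat H_t\|).\tag{4}$$
The sandwich estimator is $\widehat\Sigma_n=B_n^{-1}\widehat Q_nB_n^{-1}$, where $\widehat Q_n=n^{-1}\sum_{t\le n}G_tG_t^{\mathsf T}$.

## 3 THEORETICAL RESULTS

The first result concerns the general recursion (1). Put $M_t=(P_tA)^{-1}$.

**Assumption 3.1.**

- **(T1)** $\mathbb E\|e_0\|^2<\infty$, and $\mathbb E\|e_t\|^2\le C\eta_t$ for $t\ge1$.
- **(T2)** $\sup_t\|M_t\|_{L^2}<\infty$, and $\|M_t-M_{t-1}\|_{L^2}\le Ct^{-\beta}$ for $t\ge2$ and some $\beta>(1+\alpha)/2$.
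- **(T3)** $\sum_{t\le n}\mathbb E\|\rho(e_{t-1})\|=o(\sqrt n)$.
- **(T4)** $\sum_{t\le n}\mathbb E\|\zeta_t(\theta_{t-1})-\zeta_t^\star\|^2=o(n)$.
- **(T5)** $\sum_{t\le n}\mathbb E\|b_t(\theta_{t-1})-b_t(\theta_\star)\|=o(\sqrt n)$.
- **(T6)** For a deterministic matrix $Q$ and every $\varepsilon>0$,
$$\frac1n\sum_{t\le n}\mathbb E_{t-1}(\zeta_t^\star\zeta_t^{\star\mathsf T})\xrightarrow{p}Q,\qquad \frac1n\sum_{t\le n}\mathbb E_{t-1}\big[\|\zeta_t^\star\|^2\mathbf 1\{\|\zeta_t^\star\|>\varepsilon\sqrt n\}\big]\xrightarrow{p}0.$$

**Theorem 3.2 (Transfer theorem).** *Let Assumption 3.1 hold, and let $n^{-1/2}\sum_{t\le n}b_t(\theta_\star)\xrightarrow{p}b\in\mathbb R^d$. Then*
$$\sqrt n(\bar\theta_n-\theta_\star)=-A^{-1}\frac1{\sqrt n}\sum_{t=1}^n\{\zeta_t^\star+b_t(\theta_\star)\}+o_p(1)\ \Longrightarrow\ N(-A^{-1}b,\ A^{-1}QA^{-\mathsf T}).\tag{5}$$

The hypotheses and conclusions are those of the source paper. Given (T3) to (T5), the expansion in (5) is equivalent to
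$$\sum_{t=1}^nG_t=o_p(\sqrt n),\tag{6}$$
and (T1) and (T2) serve only to prove (6).

**Curvature learning.** The next result is needed here only for covariance estimation.

**Theorem 3.3.** *Let $A$ be symmetric positive definite and $0\le s<1$. Let (3) be driven by adapted symmetric matrices such that, as $t\to\infty$,*
$$\mathbb E\|\mathbb E_{t-1}\widehat H_t-A\|\to0,\qquad \mathbb E\|\widehat H_t\|^2=O(t^{s}).\tag{7}$$
*Then $\mathbb E\|B_t-\Pi(A)\|^2\to0$ and $\|B_t-B_{t-1}\|_{L^2}\le Ct^{-1+s/2}$. In particular, $P_t\xrightarrow{p}\Pi(A)^{-1}$, and (T2) holds with $\beta=1-s/2$ when $s<1-\alpha$.*

The source paper assumes that $\mathbb E_{t-1}\widehat H_t\to A$ in $L^2$ and that the conditional variance is at most $C\{1+(R_t\delta_t^q)^{-1}\}$. These assumptions imply (7) with $s=(q\kappa_{\mathrm H}-r)_+$ under the schedules
$$\delta_t\asymp t^{-\kappa_{\mathrm H}},\qquad R_t\asymp t^r,\qquad \kappa_{\mathrm H}>0,\quad r\ge0.\tag{8}$$

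**Quantile regression.** Let $Z=(X,Y)$ and $\tau\in(0,1)$, and let $f(\cdot\mid X)$ be the conditional density of $Y$. Take
$$\Psi(\theta;Z)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\},\qquad \widehat G_t(\theta)=\Psi(\theta;Z_t),\qquad g(\theta)=\mathbb E\Psi(\theta;Z).$$
With $\theta_\star$ a root of $g$, define
$$A=\mathbb E\{f(X^{\mathsf T}\theta_\star\mid X)XX^{\mathsf T}\},\qquad S_\tau=\mathbb E\{\Psi(\theta_\star;Z)\Psi(\theta_\star;Z)^{\mathsf T}\}.$$

**Assumption 3.4.** There are an open convex set $\mathcal T\ni\theta_\star$, envelopes $\bar f(X)$ and $L_f(X)$, and $\nu\in(0,1]$ with the following properties.

- **(Q1)** For $\theta,\theta'\in\mathcal T$, one has $f(X^{\mathsf T}\theta\mid X)\le\bar f(X)$ and
$$|f(X^{\mathsf T}\theta\mid X)-f(X^{\mathsf T}\theta'\mid X)|\le L_f(X)|X^{\mathsf T}(\theta-\theta')|^\nu.$$
- **(Q2)** The variables $\|X\|^2$, $\bar f(X)(\|X\|^2+\|X\|^3)$ and $L_f(X)\|X\|^{2+\nu}$ are integrable.
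- **(Q3)** $A\in\mathcal S$.
- **(Q4)** Every observation has the law of $Z$. The past $\mathcal F_{t-1}$, the observation $Z_t$, the direction $V_t$ and the auxiliary batch at time $t$ are mutually independent.
- **(Q5)** $\mathbb E\|e_t\|^2\le C\eta_t$ for $t\ge1$. After a deterministic time, $\theta_{t-1}$ and $\theta_t^\pm$ lie in $\mathcal T$ almost surely.

Assumption 3.4 of the source paper implies these conditions. Its moment of order $2+\epsilon$ for $X$ is not needed.

**Theorem 3.5.** *Consider the recursion (1) to (3) under Assumption 3.4, with $\alpha(1+\nu)>1$.*

*(i) With shared endpoints, and with no further condition on $\delta_t$ or $R_t$,*
$$\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,A^{-1}S_\tau A^{-1}).\tag{9}$$

*(ii) With shared endpoints, the schedules (8) and $\kappa_{\mathrm H}-r<1$,*
$$\widehat\Sigma_n\xrightarrow{p}A^{-1}S_\tau A^{-1}.\tag{10}$$

*(iii) With independent endpoints, the schedules (8) and $(2\kappa_{\mathrm H}-r)_+<1-\alpha$, both (9) and (10) hold.*

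*If $\mathbb P(Y\le X^{\mathsf T}\theta_\star\mid X)=\tau$ almost surely, then $S_\tau=\tau(1-\tau)\mathbb E(XX^{\mathsf T})$.*

The source paper proves (i) and (ii) under $(\kappa_{\mathrm H}-r)_+<1-\alpha$, and (iii) under the condition stated here. For $\alpha=3/4$, shared endpoints and a fixed batch, it thus justifies Wald intervals for $\kappa_{\mathrm H}<1/4$. Theorem 3.5 justifies them for $\kappa_{\mathrm H}<1$. Remark A.3 shows that (T2) can fail in the added range.

**Relation to existing proofs.** Table 1 lists the steps that are replaced. The proof of Theorem 3.2 is still a form of summation by parts, and the saving there is that one estimate covers the whole remainder. The larger saving is in (9), where the route through second moments is avoided.

Table 1: Steps in the two proofs. Labels beginning with C refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
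| Changing matrix | Two boundary terms and two power sums (C.34, C.1) | One sum, bounded in (13) |
| Quantile limit, shared endpoints | Secant bias and variance, $L^2$ increments, threshold (C.13, C.35, Theorem 3.3) | One conditional first moment, used in (18) |
| Curvature consistency | Variational inequality, product bounds, split tail sum (C.36) | One telescoping inequality, (14) |
| Quantile score bounds | Five statements (C.3, C.13, C.14, C.37, C.38) | Lemma A.2 at two pairs of points, and $\lVert\Psi\rVert\le\lVert X\rVert$ |

## 4 CONCLUDING REMARKS

Both forms of the main theorem reduce to the score sum bound (6). For shared quantile secants, the first moment of the secant gives the limit law, and the second moment enters only in estimating its covariance.

As in the source paper, the iterate rate and localization remain hypotheses. The tuning condition for independent endpoints is not improved, and the function-value and self-normalized extensions are not revisited.

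## A PROOFS

Two external limit theorems are used. One is the law of large numbers for integrable iid variables. The other is the martingale central limit theorem: martingale differences satisfying (T6) obey $n^{-1/2}\sum_{t\le n}\zeta_t^\star\Longrightarrow N(0,Q)$ (Hall & Heyde, 1980, Corollary 3.1, with the Cramér-Wold device).

Sums are estimated by one elementary rule. For $c>0$, finite terms of order $o(t^{c-1})$ have partial sums of order $o(n^c)$, and the same holds with $O$ in place of $o$.

### A.1 Proof of the transfer theorem

Put $N_0=0$, $N_t=\eta_t^{-1}P_t^{-1}$ and $D_t=N_t-N_{t-1}$. Since $(t+1)^\alpha-t^\alpha\le t^{\alpha-1}$,
$$\|D_{t+1}\|\le C\big\{t^\alpha\|P_{t+1}^{-1}-P_t^{-1}\|+t^{\alpha-1}\|P_t^{-1}\|\big\}\qquad(t\ge1).\tag{11}$$

**Lemma A.1 (Score sum).** *The recursion (1) satisfies*
$$\sum_{t=1}^nG_t=\sum_{k=1}^nD_k(e_{k-1}-e_n).\tag{12}$$

*Proof.* By (1), $G_t=N_t(e_{t-1}-e_t)=\sum_{k\le t}D_k(e_{t-1}-e_t)$. For fixed $k$, the sum over $k\le t\le n$ telescopes. □

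*Proof of Theorem 3.2.* **Step 1: the score sum.** Since $P_t^{-1}=AM_t$, (11) and (T2) give
$$\|D_k\|_{L^2}\le C(k^{\alpha-\beta}+k^{\alpha-1})=o(k^{(\alpha-1)/2}).$$
By (T1), $\|e_{k-1}-e_n\|_{L^2}\le Ck^{-\alpha/2}$ for all $n\ge k\ge1$. Applying Cauchy-Schwarz in (12),
$$\mathbb E\Big\|\sum_{t=1}^nG_t\Big\|\le C\sum_{k=1}^nk^{-\alpha/2}\|D_k\|_{L^2}=\sum_{k=1}^no(k^{-1/2})=o(\sqrt n).\tag{13}$$
This proves (6).

**Step 2: linearization.** By definition,
$$G_t-G_t^\star-Ae_{t-1}=\rho(e_{t-1})+\{b_t(\theta_{t-1})-b_t(\theta_\star)\}+\{\zeta_t(\theta_{t-1})-\zeta_t^\star\}.$$
Sum over $t\le n$. The first two sums on the right are $o(\sqrt n)$ in $L^1$, by (T3) and (T5). The third is $o(\sqrt n)$ in $L^2$, by (T4) and orthogonality of martingale differences. With (6), this gives
$$A\sqrt n(\bar\theta_n-\theta_\star)=-n^{-1/2}\sum_{t\le n}G_t^\star+o_p(1).$$
The martingale central limit theorem and Slutsky's theorem yield (5). □

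### A.2 Proof for the curvature recursion

*Proof of Theorem 3.3.* Let $\bar A=\Pi(A)$. Any number between an eigenvalue of $A$ and its clipped value is clipped to that same value. Hence $\bar A=\Pi\{(1-t^{-1})\bar A+t^{-1}A\}$. Comparing this with (3) and using nonexpansiveness,
$$t\|B_t-\bar A\|\le\|(t-1)(B_{t-1}-\bar A)+\widehat H_t-A\|.$$
Square and take expectations. For large $t$, the numbers $w_t=t^2\,\mathbb E\|B_t-\bar A\|^2$ satisfy
$$w_t-w_{t-1}\le2(t-1)\,\mathbb E\langle B_{t-1}-\bar A,\ \mathbb E_{t-1}\widehat H_t-A\rangle+\mathbb E\|\widehat H_t-A\|^2=o(t),\tag{14}$$
by (7) and boundedness of $\mathcal S$. Summing gives $w_n=o(n^2)$, which is the consistency claim.

The increment bound follows from (4) and (7). The last assertions follow from continuity of inversion on $\mathcal S$ and from $M_t=A^{-1}B_{t-1}$. □

### A.3 Proofs for quantile regression

**Lemma A.2 (Two-point bounds).** *Under (Q1) and (Q2), for $\theta,\theta'\in\mathcal T$ and $p\in\{1,2\}$,*
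$$\mathbb E\|\Psi(\theta;Z)-\Psi(\theta';Z)\|^p\le C\|\theta-\theta'\|,\tag{15}$$
$$\|g(\theta)-g(\theta')-A(\theta-\theta')\|\le C\|\theta-\theta'\|\max(\|\theta-\theta_\star\|,\|\theta'-\theta_\star\|)^\nu.\tag{16}$$

*Proof.* The score difference is $XJ$, where $J=\mathbf 1(Y\le X^{\mathsf T}\theta)-\mathbf 1(Y\le X^{\mathsf T}\theta')$. With $\theta(v)=\theta'+v(\theta-\theta')\in\mathcal T$,
$$\mathbb E(J\mid X)=X^{\mathsf T}(\theta-\theta')\int_0^1f(X^{\mathsf T}\theta(v)\mid X)\,dv.$$
Given $X$, the variable $J$ takes its values either in $\{0,1\}$ or in $\{0,-1\}$. Therefore
$$\mathbb E(|J|^p\mid X)=|\mathbb E(J\mid X)|\le\bar f(X)\|X\|\,\|\theta-\theta'\|.$$
Multiplying by $\|X\|^p$ and taking expectations gives (15).

Next, $g(\theta)-g(\theta')=\mathbb E\{X\,\mathbb E(J\mid X)\}$. Replacing $\theta(v)$ by $\theta_\star$ in the integral turns this into $A(\theta-\theta')$. By (Q1), the error is at most
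$$\mathbb E\{L_f(X)\|X\|^{2+\nu}\}\,\|\theta-\theta'\|\max_{0\le v\le1}\|\theta(v)-\theta_\star\|^\nu.$$
The maximum is attained at an endpoint, which gives (16). □

*Proof of Theorem 3.5.* We have $\|\Psi(\theta;Z)\|\le\|X\|$ for every $\theta$, and $\mathcal S$ is bounded. Thus $\|e_0\|\le\|e_1\|+C\|X_1\|$, so (T1) holds. For the same reasons, each term of the score sums below has finite expectation. It is therefore enough to bound the terms with $t$ beyond the time in (Q5).

**Step 1: reduction to (6).** Apply Lemma A.2 at $(\theta_{t-1},\theta_\star)$, conditionally on $\mathcal F_{t-1}$. By (T1) and Jensen's inequality,
$$\mathbb E\|\rho(e_{t-1})\|\le Ct^{-\alpha(1+\nu)/2}=o(t^{-1/2}),\qquad \mathbb E\|G_t-G_t^\star\|^2\le Ct^{-\alpha/2}.\tag{17}$$
These bounds give (T3) and (T4), since conditional centering does not increase a second moment. Condition (T5) holds because $b_t=0$. The $G_t^\star$ are iid, centered and square integrable, so (T6) holds with $Q=S_\tau$. By Step 2 of the proof of Theorem 3.2, which does not use (T2), (6) implies (9).

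**Step 2: part (i).** Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$, $Z_t$ and $V_t$. The endpoints $\theta_t^\pm$ are $\mathcal G_t$-measurable. So is $e_t$, because the update at time $t$ uses $B_{t-1}$. By (Q4), the auxiliary batch is independent of $\mathcal G_t$.

By (11) and (4), $\|D_{t+1}\|\le Ct^{\alpha-1}(1+\|\widehat H_t\|)$. Hence
$$\mathbb E\|D_{t+1}e_t\|\le Ct^{\alpha-1}\,\mathbb E\big[\|e_t\|\{1+\mathbb E(\|\widehat H_t\|\mid\mathcal G_t)\}\big].\tag{18}$$
For shared endpoints, (15) at $(\theta_t^+,\theta_t^-)$ gives
$$\mathbb E(\|K_{tj}\|^p\mid\mathcal G_t)\le C\delta_t^{1-p},\qquad p=1,2.\tag{19}$$
The case $p=1$ shows that $\mathbb E(\|\widehat H_t\|\mid\mathcal G_t)\le C$, so (18) is $O(t^{\alpha/2-1})$.

The right side of (12) equals $\sum_{t=0}^{n-1}D_{t+1}e_t-\eta_n^{-1}B_{n-1}e_n$. Both terms are $O(n^{\alpha/2})$ in $L^1$. This proves (6), and hence (i).

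**Step 3: second moments and independent endpoints.** In both schemes, the $K_{tj}$ are iid given $\mathcal G_t$, with the same conditional mean
$$\mathbb E(K_{tj}\mid\mathcal G_t)=\frac{\operatorname{sym}[\{g(\theta_t^+)-g(\theta_t^-)\}V_t^{\mathsf T}]}{2\delta_t}.\tag{20}$$
This mean is bounded, by (19) with $p=1$. The conditional second moment is at most $C\delta_t^{-q}$. Here $q=1$ for shared endpoints by (19), and $q=2$ for independent endpoints because $\|\Psi\|\le\|X\|$. Under (8), therefore,
$$\mathbb E(\|\widehat H_t\|^2\mid\mathcal G_t)\le C\{1+(R_t\delta_t^q)^{-1}\}\le Ct^s,\qquad s=(q\kappa_{\mathrm H}-r)_+.\tag{21}$$
By conditional Jensen, (18) is then $O(t^{(\alpha+s)/2-1})$. In case (iii), $s<1-\alpha$, so this is $o(t^{-1/2})$. Summing as in Step 2 gives (6), and hence (9).

**Step 4: covariance.** By (16) at $(\theta_t^+,\theta_t^-)$, the matrix (20) is within $C(\|e_{t-1}\|+\delta_t)^\nu$ of $\operatorname{sym}(AV_tV_t^{\mathsf T})$. The latter has conditional mean $A$ given $\mathcal F_{t-1}$. Together with (T1) and (21), this verifies (7), with $s<1$ in both (ii) and (iii). Theorem 3.3 and (Q3) give $B_n\xrightarrow{p}A$.

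The law of large numbers gives $Q_n^\star:=n^{-1}\sum_{t\le n}G_t^\star G_t^{\star\mathsf T}\to S_\tau$ almost surely. For a unit vector $c$, the triangle inequality in $\mathbb R^n$ and (17) give
$$\Big|(c^{\mathsf T}\widehat Q_nc)^{1/2}-(c^{\mathsf T}Q_n^\star c)^{1/2}\Big|^2\le\frac1n\sum_{t=1}^n\|G_t-G_t^\star\|^2\xrightarrow{p}0.$$
Polarization yields $\widehat Q_n\xrightarrow{p}S_\tau$, which proves (10).

Finally, if $\mathbb P(Y\le X^{\mathsf T}\theta_\star\mid X)=\tau$, the indicator in $\Psi(\theta_\star;Z)$ is Bernoulli$(\tau)$ given $X$. This gives the formula for $S_\tau$. □

**Remark A.3 (The limit can hold when (T2) fails).** This remark is not used in the proofs. Take the scalar median example of the source paper (its Section C.5.9). There $X=1$, $\eta_0$ is small, and $Y$ has a smooth, symmetric, compactly supported density that is positive at zero. The verification of (Q5) given there uses only $\ell\le B_t\le u$, so it applies to every radius schedule, with $\mathcal T=\mathbb R$.

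Choose $\ell<A<u$, shared endpoints, $V_t=\pm1$, $R_t=1$ and $1-\alpha\le\kappa_{\mathrm H}<1$. Then (9) and (10) hold, and $(\theta_{t-1},B_{t-1})\xrightarrow{p}(0,A)$. When this pair is near its limit, $\widehat H_t=(2\delta_t)^{-1}$ with conditional probability at least a constant times $\delta_t$. The resulting increment of $B_t$ has order $(t\delta_t)^{-1}\to0$, so it is not clipped for large $t$. Consequently
$$\|B_t-B_{t-1}\|_{L^2}\ge c\,t^{-1+\kappa_{\mathrm H}/2}$$
for some $c>0$ and all large $t$. This rules out every $\beta>(1+\alpha)/2$ in (T2). There is no conflict with the sharpness result of An & Huo (2026, Proposition 3.5), which concerns arguments that use the rate hypotheses alone.
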